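# Gradient Descent Learns the Intrinsic Dimension of Data Twice, Then Loses It: Time and Noise Limits for Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gao, Zou and Cao (2025) proved that the filters of a two-layer convolutional neural network (CNN) trained by gradient descent have stable rank close to the rank $2K$ of the clean data. Their theorem covers polynomially many iterations and background noise of norm up to about $n^{1/q}$, where $n$ is the sample size and $q\ge3$ is the degree of the activation. We study how far these restrictions can be relaxed by following the filters for all time. The stable rank stays at $2K$ until an explicit exponential time scale, dips according to an explicit random law, and returns to $2K$. It then decreases along an explicit curve to $4K/(K+1)$, even without noise. The second visit to $2K$ survives Gaussian noise of any norm $o(\sqrt n)$, and loss-normalized steps reach it in polynomial time. We give matching examples in which no stopping time recovers the clean subspace beyond $\sqrt n$. On the other hand, adding $2K$ images with blank backgrounds removes the noise restriction altogether.

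## 1 Introduction

Trained networks are often much simpler than their size allows, and the rank of a weight matrix is a common measure of this simplicity. For fully connected two-layer networks on nearly orthogonal data, Frei et al. (2023) and Kou et al. (2023b) bounded the stable rank of the first layer by a constant.

Zhang et al. (2025) tied the rank to the data. Their images consist of object patches, drawn from $2K$ orthonormal vectors, and Gaussian background patches of norm about $\lambda$. They train a two-layer CNN with a Huberized ReLU of degree $q\ge3$. For $\lambda\le\tilde O(n^{1/q})$ and polynomially large $T$, they show that the filter matrix has stable rank $2K+O(1/\log T)$, with one filter devoted to each basis vector.

The error term suggests that the stable rank converges to $2K$. The exponent $1/q$ also looks final, since Cao et al. (2022) located the transition to noise memorization there for the activation $z_+^q$. Removing the restriction on training time changes both conclusions:

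> *For $K\ge2$, the stable rank equals the intrinsic dimension on two separate stretches of training, but not in the limit. The second stretch survives noise of norm $o(\sqrt n)$, and in general no more.*

Table 1 shows the trajectory. For width $m$ and initialization scale $\sigma_0$, its two time scales are $\alpha\asymp\sigma_0^{-(q-2)}$ and $\alpha_1\asymp\alpha/(m\log^{q/2}m)$.

| $\log(\eta T)$ | Filters carrying each basis vector | Stable rank |
|---|---|---|
| between $\log(nm/\sigma_0)$ and $\alpha_1$ | one | $2K$ |
| $v\alpha_1$ | a random finite number | below $2K$ with probability $1-e^{-2Kv}$ |
| between $\alpha_1$ and $\alpha$ | many, but $o(m)$ | $2K$ |
| $u\alpha$ | a constant fraction | a decreasing function $R(u)$ |
| $\gg\alpha$ | about $m/2$ | $4K/(K+1)$ |

*Table 1: Gradient descent with step size $\eta$ in the noise regime of Zhang et al. (2025).*

Our contributions are the following.

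- We compute every row of Table 1. In particular, the guarantee of stable rank $2K+o(1)$ extends without interruption to $\log(\eta T)=o(\alpha_1)$ and no further.
- We show that the second plateau tolerates noise of norm $o(\sqrt n)$ for every $q$. The backgrounds need not be random or nearly orthogonal. A lower bound, valid at all iterations, shows that $\sqrt n$ cannot be improved.
- We approximate the filter matrix, uniformly in time, by an explicit function of the initialization. The proof lets the network memorize the noise and bounds the result by an energy inequality.

**Notation.** The parameters $K,P,q,\kappa$ and $\pi_0$ below are fixed, and $c,C$ denote positive constants depending only on them. All other parameters may depend on $n$. Limits are as $n\to\infty$, inequalities are claimed for large $n$, and "w.h.p." means with probability $1-o(1)$. We write $a\ll b$ for $a=o(b)$, $z_\pm=\max\{\pm z,0\}$, and $o_{\mathbb P}(1)$ for a quantity tending to zero in probability.

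## 2 Problem setup

Let $\mathcal U=\mathcal U_{+1}\cup\mathcal U_{-1}\subset\mathbb R^d$ consist of $2K$ orthonormal vectors, with $K$ in each part. Let $\mathcal N$ be its orthogonal complement. Write $\mathbf P_{\mathcal U}$ and $\mathbf P_{\mathcal N}$ for the projections onto $\operatorname{span}\mathcal U$ and $\mathcal N$.

**Definition 2.1.** The stable rank of a matrix is $\operatorname{sr}(\mathbf W)=\|\mathbf W\|_F^2/\|\mathbf W\|_2^2$. A sequence of random matrices *recovers the clean subspace* if, in probability, $\operatorname{sr}(\mathbf W)\to2K$ and $\|\mathbf W\mathbf P_{\mathcal N}\|_F/\|\mathbf W\|_F\to0$.

Most of our results need no distributional assumption on the data.

**Definition 2.2 (Images with arbitrary backgrounds).** A training set consists of labels $y_i\in\{\pm1\}$ and images $\mathbf X_i=[\mathbf x_i^{(1)},\dots,\mathbf x_i^{(P)}]$, $i\in[n]$. Each image has at least one *object patch*, taken from $\mathcal U_{y_i}$. Its remaining *background patches* are arbitrary vectors in $\mathcal N$.

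Let $\mathcal J_{\mu}$ be the set of images with exactly one object patch, equal to $\mu$. For $J\subseteq[n]$, let $\Xi_J$ be the matrix whose columns are the background patches of the images in $J$. The training set has *noise level at most $\nu$* if for every $\mu\in\mathcal U$ there is a nonempty $J\subseteq\mathcal J_\mu$ with
$$\|\Xi_J\|_2\le\nu\sqrt{|J|}.$$

**Definition 2.3 (Gaussian model; Zhang et al., 2025).** The images are independent and the labels are uniform. Given $y$, a random nonempty proper subset of the positions receives independent uniform elements of $\mathcal U_y$. The other positions receive independent $N(0,\sigma_{\rm noise}^2\mathbf P_{\mathcal N})$ vectors. We set $\lambda=\sigma_{\rm noise}\sqrt d$. As in the proofs of Zhang et al., we assume that in each class the probability of having exactly one object patch is at least a constant $\pi_0>0$.

**Proposition 2.4.** In the Gaussian model with $d\ge n$, w.h.p. $|\mathcal J_\mu|\ge cn$ for all $\mu$, the noise level is at most $C\lambda/\sqrt n$, and every background patch $\xi$ satisfies
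$$\frac{\lambda^2}{2}\le\|\xi\|_2^2\le2\lambda^2,\qquad\sum_{\xi'\ne\xi}|\langle\xi,\xi'\rangle|\le\chi\lambda^2\tag{2.1}$$
with $\chi=Cn/\sqrt d$. The sum is over all other background patches in the training set.

**Two-layer CNNs.** We use the network of Zhang et al. (2025),
$$f(\mathbf W,\mathbf X)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m\sum_{p=1}^Pj\,\sigma(\langle\mathbf w_{j,r},\mathbf x^{(p)}\rangle),$$
where $\mathbf W\in\mathbb R^{2m\times d}$ has rows $\mathbf w_{j,r}$. The Huberized ReLU is given by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z_+/\kappa)^{q-1}\}$, with $q\ge3$ and $\kappa>0$. It satisfies
$$z_+-\kappa\le\sigma(z)\le z_+,\qquad0\le z\sigma'(z)-\sigma(z)\le\kappa.\tag{2.2}$$

**Training algorithm.** Let $\ell(z)=\log(1+e^{-z})$ and $L_S(\mathbf W)=\frac1n\sum_i\ell(y_if(\mathbf W,\mathbf X_i))$. The entries of $\mathbf W^{(0)}$ are independent $N(0,\sigma_0^2)$ variables, independent of the data, and
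$$\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta_t\nabla L_S(\mathbf W^{(t)}).$$
Put $G_t=\frac1n\sum_i|\ell'(y_if(\mathbf W^{(t)},\mathbf X_i))|\le1$. We allow any step sizes with $0<\eta_t\le\eta/G_t$. The main cases are *constant steps* $\eta_t=\eta$ and *normalized steps* $\eta_t=\eta/G_t$. We measure time by
$$\Lambda_T=\log\max\Big\{1,\sum_{t<T}\eta_t\Big\},$$
which is $\log(\eta T)$ for constant steps and $T\ge1/\eta$.

## 3 Stable rank of CNNs over all time

Define
$$\alpha=\frac{\kappa^{q-1}}{(q-2)\sigma_0^{q-2}},\qquad\alpha_1=\frac{(q-2)\alpha}{m(2\log m)^{q/2}},\qquad\beta=\log\frac{nm}{\sigma_0},\qquad\epsilon=\nu+\frac{\sigma_0\sqrt d}{\alpha}+\sqrt{\frac\beta\alpha}.$$
Here $\nu$ is a deterministic bound on the noise level. Assumptions on a random training set need only hold w.h.p.

**Condition 3.1.**

1. The width satisfies $m\to\infty$.
2. The learning rate satisfies $\eta\le m\kappa/P$, and $\eta\|\xi\|_2^2\le m$ for every background patch $\xi$.
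3. The initialization satisfies $\sigma_0\log(nm)\to0$ and $\sigma_0^{q-1}\sqrt d\to0$.

This is weaker than the condition of Zhang et al. (2025), and it puts no lower bound on $d$. Together with $\nu\to0$, it gives $\epsilon\to0$. For the early part of the trajectory we work in their regime, with the logarithmic factors made explicit.

**Condition 3.2.** Condition 3.1 holds, the data follow the Gaussian model, and
$$d\ge\max\{m^4,n^4\},\qquad\sigma_0\sqrt d\le1,\qquad\lambda\le n^{1/q}/\sqrt{\log(nm)}.$$

Under Condition 3.2 we may take $\nu=C\lambda/\sqrt n\to0$. Also $1/\sigma_0\ge\max\{m^2,n^2\}$, so $\beta\le2\log(1/\sigma_0)\ll\alpha_1$.

We now define the limiting curve. Let $g\sim N(0,1)$ and $\omega=g_+^{-(q-2)}\in(0,\infty]$. For $h>0$ put
$$\phi_1(h)=\mathbb E(h-\omega)_+,\qquad\phi_2(h)=\mathbb E(h-\omega)_+^2.$$
For $u>0$, let $h$ be the unique solution of $\phi_1(h)=u$, and set
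$$R(u)=\frac{2K}{1+(K-1)\,u^2/\phi_2(h)}.$$
By Lemma E.3, $R(0+)=2K$, $R(\infty)=4K/(K+1)$, and $R$ is strictly decreasing if $K\ge2$.

**Theorem 3.3.** Suppose that Condition 3.1 holds and $\nu\to0$. Let $L$ be deterministic with $L\gg\alpha_1+\epsilon\alpha$. Then, in probability,
$$\sup_{T:\,\Lambda_T\ge L}\big|\operatorname{sr}(\mathbf W^{(T)})-R(\Lambda_T/\alpha)\big|\to0,\qquad\sup_{T:\,\Lambda_T\ge L}\frac{\|\mathbf W^{(T)}\mathbf P_{\mathcal N}\|_F}{\|\mathbf W^{(T)}\|_F}\to0.$$
Under Condition 3.2 it is enough that $L\gg\alpha_1$.

The suprema include arbitrarily large $T$. Hence, for constant steps,
$$\limsup_{T\to\infty}\Big|\operatorname{sr}(\mathbf W^{(T)})-\frac{4K}{K+1}\Big|=o_{\mathbb P}(1).$$
Whatever the intrinsic dimension, the stable rank ends below four. The filters still lie essentially in the clean subspace. What changes is the spectrum: two singular values become larger than the other $2K-2$ by a factor $\sqrt{K+1}$.

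Theorem 3.3 gives a plateau at $2K$ for $L\le\Lambda_T\ll\alpha$. The next theorem shows that a dip separates this plateau from the one found by Zhang et al.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $v>0$ define
$$Q(v)=\sum_l(h-\log\Gamma_l)_+^2,\qquad\text{where $h$ solves}\quad\sum_l(h-\log\Gamma_l)_+=v.$$

**Theorem 3.4.** Suppose that Condition 3.2 holds.

1. Let $L\ll\alpha_1$ be deterministic. W.h.p., $|\operatorname{sr}(\mathbf W^{(T)})-2K|\le C\beta/\Lambda_T$ for all $T$ with $C\beta\le\Lambda_T\le L$.
2. Suppose that $T=T_n$ satisfies $\Lambda_T/\alpha_1\to v\in(0,\infty)$ in probability. Then
$$\operatorname{sr}(\mathbf W^{(T)})\ \xrightarrow{\ d\ }\ \frac{Q_1+\dots+Q_{2K}}{\max_kQ_k},$$
where the $Q_k$ are independent copies of $Q(v)$. This limit equals $2K$ with probability $e^{-2Kv}$ and is smaller otherwise.

So the first plateau lasts much longer than polynomial time, and it ends on the scale $\alpha_1$.

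## 4 When CNNs learn the clean-data subspace

Both theorems come from a description of the filter matrix itself. For $\mu\in\mathcal U_j$ let
$$g_{\mu,r}=\langle\mathbf w_{j,r}^{(0)},\mu\rangle/\sigma_0,\qquad\omega_{\mu,r}=(g_{\mu,r})_+^{-(q-2)}.$$
The $\omega_{\mu,r}$ are independent copies of $\omega$. For $\Lambda>0$ define the *water-filling vector*
$$\mathbf x^\star_\mu(\Lambda)=\big(\alpha(h-\omega_{\mu,r})_+\big)_{r\in[m]},$$
where $h$ depends on $\mu$ and is chosen so that the entries have average $\Lambda$. This is possible as soon as some $g_{\mu,r}$ is positive. Let $\mathbf W^\star(\Lambda)$ be the matrix with rows $\mathbf w^\star_{j,r}=\sum_{\mu\in\mathcal U_j}x^\star_{\mu,r}(\Lambda)\,\mu$. It does not depend on the training set.

**Theorem 4.1.** Suppose that Condition 3.1 holds and $\nu\to0$. Put $e_T=\epsilon(\alpha+\Lambda_T)$. If Condition 3.2 holds and $\Lambda_T\le\alpha$, put $e_T=\beta$ instead. W.h.p., for all $T$ with $\Lambda_T\ge Ce_T$,
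$$\|\mathbf W^{(T)}-\mathbf W^\star(\Lambda_T)\|_F\le\frac{Ce_T}{\Lambda_T}\,\|\mathbf W^\star(\Lambda_T)\|_F.$$

This explains Table 1. At first each $\mathbf x_\mu^\star$ has one nonzero entry, so these vectors have equal lengths and disjoint supports. When a few more entries appear, the lengths become unequal. When many have appeared, the law of large numbers makes them equal again. Finally the supports overlap, and vectors of the same class become correlated.

**Corollary 4.2.** Suppose that Condition 3.1 holds, $\nu\to0$, and the steps are constant or normalized. Let $T^*$ be the first iteration with $\Lambda_T\ge\alpha\sqrt{\epsilon+\alpha_1/\alpha}$. Then $\mathbf W^{(T^*)}$ recovers the clean subspace. The assumption $\nu\to0$ holds in each of the following cases.

1. The data follow the Gaussian model with $d\ge n$ and $\lambda=o(\sqrt n)$. In this case the test error at $T^*$ also tends to zero in probability.
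2. For every $\mu$, some image in $\mathcal J_\mu$ has all its background patches equal to zero.

For normalized steps, $T^*\le Cm\alpha/\eta$ w.h.p., and $\operatorname{sr}(\mathbf W^{(T)})\to4K/(K+1)$ in probability whenever $T\gg m\alpha/\eta$.

Up to logarithmic factors, $m\alpha/\eta$ is the expression for the burn-in time in Zhang et al. (2025). Thus normalized steps show both the improved robustness and the final decay in polynomial time. In case 2, the other $n-2K$ backgrounds may be arbitrarily large and may predict the label perfectly. They affect only the admissible learning rate.

When every image is noisy, the scale $\sqrt n$ cannot be improved.

**Theorem 4.3.** Suppose that Condition 3.1 holds, $\log n\ll m$, $\log m\ll n$, and $d\ge2(nP+2K)$. Suppose that every image has a background patch, and that (2.1) holds for some $\lambda,\chi$ with
$$\sigma_0\lambda\sqrt{\log(nm)}\to0,\qquad\chi=o\big((\sigma_0\lambda)^{q-1}\big).$$
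Assume either that $\lambda\ge16P\sqrt n$, or that $\chi=0$ and $\liminf\lambda/\sqrt n>0$. Then w.h.p., for all $T\ge0$,
$$\|\mathbf W^{(T)}\mathbf P_{\mathcal U}\|_F\le C\Big(\frac{\sqrt n}{\lambda}+\frac1{\sqrt d}\Big)\|\mathbf W^{(T)}\mathbf P_{\mathcal N}\|_F.$$
In particular, no stopping rule recovers the clean subspace.

**Orthogonal backgrounds.** Replace the Gaussian patches in Definition 2.3 by mutually orthogonal vectors of norm $\lambda$. Then $\chi=0$ and the noise level is at most $C\lambda/\sqrt n$. Under the side conditions above, which allow arbitrarily small $\sigma_0$, recovery at some iteration is possible if and only if $\lambda=o(\sqrt n)$.

**Gaussian backgrounds.** Given any $\lambda\gg\sqrt n$, take $m=n$, $d=\lceil\lambda^{4q}\rceil$, $\sigma_0^{q-1}=\sqrt n/(\lambda\sqrt d)$, and any admissible $\eta$. Then $\sigma_0\lambda\le1/\lambda$ and Condition 3.1 holds. Proposition 2.4 gives
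$$\chi/(\sigma_0\lambda)^{q-1}=C\sqrt n/\lambda^{q-2}\to0.$$
So recovery fails at every iteration, although the same network recovers the clean subspace at every noise norm $o(\sqrt n)$. This $\sigma_0$ is larger than Zhang et al. allow. For their smaller initializations, our lower bound covers orthogonal backgrounds but not Gaussian ones.

## 5 Overview of proof technique

We state the key lemmas and derive Theorem 4.1 from them. Theorems 3.3 and 3.4 then follow by computing the stable rank of $\mathbf W^\star$. The lemmas of this section are proved in Appendix C.

### 5.1 Proof of Theorem 4.1

Let $k_{i,\mu}$ be the number of patches of image $i$ equal to $\mu$. Define
$$a_{i,t}=\frac{\eta_t}{nm}\big|\ell'(y_if(\mathbf W^{(t)},\mathbf X_i))\big|,\qquad a_t=\sum_ia_{i,t}\le\frac\eta m,$$
and the *clocks*
$$\tau_t=\sum_{s<t}a_s,\qquad\tau_{\mu,t}=\sum_{s<t}\sum_ik_{i,\mu}a_{i,s}.$$
They satisfy $\tau_t\le\sum_\mu\tau_{\mu,t}\le P\tau_t$. The update is
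$$\mathbf w_{j,r}^{(t+1)}=\mathbf w_{j,r}^{(t)}+\sum_ia_{i,t}\,jy_i\sum_p\sigma'(\langle\mathbf w_{j,r}^{(t)},\mathbf x_i^{(p)}\rangle)\,\mathbf x_i^{(p)}.\tag{5.1}$$
For $\mu\in\mathcal U_j$ write $x_{\mu,r}^{(t)}=\langle\mathbf w_{j,r}^{(t)},\mu\rangle$. We track the response to $\mu$, the background part of the margin of image $i$, and the size of the filters in $\mathcal N$:
$$S_{\mu,t}=\frac1m\sum_r\sigma(x_{\mu,r}^{(t)}),\qquad M_{i,t}=\frac1m\sum_{j,r}\sum_{\xi\in\mathbf X_i}jy_i\,\sigma(\langle\mathbf w_{j,r}^{(t)},\xi\rangle),\qquad N_t=\frac{\|\mathbf W^{(t)}\mathbf P_{\mathcal N}\|_F}{\sqrt m}.$$
Throughout, $\xi$ ranges over background patches.

Let $\mathcal A$ be the event that

- $m^{-2}\le|\langle\mathbf w_{j,r}^{(0)},\mu\rangle|/\sigma_0\le2\sqrt{\log m}$ for all $j,r$ and $\mu\in\mathcal U$;
- for each $\mu$, at least $m/8$ of the $g_{\mu,r}$ are at least $1$;
- $\|\mathbf W^{(0)}\|_F\le2\sigma_0\sqrt{md}$ and $\|\mathbf W^{(0)}\mathbf P_{\mathcal U}\|_F\le3\sigma_0\sqrt{Km}$.

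A union bound and Chebyshev's inequality give $\mathbb P(\mathcal A)=1-O(1/m)$. In the next three lemmas we assume Condition 3.1 and work on $\mathcal A$.

**Every filter with a positive initial overlap has a finite waiting time.** All filters of a class learn $\mu$ on the same clock. Because $\sigma'$ saturates, the leading filter gains only a fixed head start.

**Lemma 5.1.** For all $t,j,r$ and $\mu\in\mathcal U_j$,
$$\big|x_{\mu,r}^{(t)}-(\tau_{\mu,t}-\alpha\omega_{\mu,r})_+\big|\le C\beta,\qquad|\langle\mathbf w_{-j,r}^{(t)},\mu\rangle|\le|\langle\mathbf w_{-j,r}^{(0)},\mu\rangle|\le\kappa.$$
Moreover, $S_{\mu,0}\le\kappa$ and $0\le S_{\mu,t+1}-S_{\mu,t}\le\tau_{\mu,t+1}-\tau_{\mu,t}\le\kappa$.

**The background component grows slowly relative to the clock.** Its growth is driven by a weighted average of the $M_{i,t}$. The logistic loss gives little weight to images whose background margin is well above the smallest one. The smallest one is in turn controlled by $\nu N_t$. Put
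$$E_t=\sigma_0\sqrt d+\nu\tau_t+\sqrt{\beta\tau_t}+\beta.$$

**Lemma 5.2.** If $\nu\le1$, then for all $t$,
$$\max_{s\le t}N_s^2+\sum_{s<t}\sum_ia_{i,s}(M_{i,s})_-\le CE_t^2.$$

**All basis vectors receive the same response.** Arbitrary backgrounds can make individual margins very negative. The second term in Lemma 5.2 shows that such images contribute little to the clocks.

**Lemma 5.3.** If $\nu\le1$, then $|S_{\mu,t}-\Lambda_t|\le CE_t$ for all $t$ and $\mu$.

For small Gaussian noise the errors are only logarithmic.

**Lemma 5.4.** Under Condition 3.2, w.h.p. $N_t+|S_{\mu,t}-\Lambda_t|\le C\beta$ for all $\mu$ and all $t$ with $\Lambda_t\le\alpha$.

*Proof of Theorem 4.1.* For each $\mu$, at least $m/8$ indices have $\omega_{\mu,r}\le1$. So Lemma 5.1 and (2.2) give $S_{\mu,t}\ge(\tau_{\mu,t}-\alpha)/8-C\beta$. By Lemma 5.3,
$$\tau_t\le C(\alpha+\Lambda_t+E_t).$$
The definition of $\epsilon$ gives $E_t\le C\epsilon(\alpha+\tau_t)$. Since $\epsilon\to0$, we conclude that
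$$\tau_t\le C(\alpha+\Lambda_t),\qquad E_t\le C\epsilon(\alpha+\Lambda_t)\qquad\text{for all }t.\tag{5.2}$$
This step does not use Lemma 5.4. For either definition of $e_T$, Lemmas 5.2–5.4 now give
$$\beta+N_T+|S_{\mu,T}-\Lambda_T|\le Ce_T.$$

Fix $\mu$, and let $\Lambda'$ be the average entry of $\hat{\mathbf x}=((\tau_{\mu,T}-\alpha\omega_{\mu,r})_+)_r$. By Lemma 5.1 and (2.2), $|\Lambda'-S_{\mu,T}|\le C\beta$. Hence $|\Lambda'-\Lambda_T|\le Ce_T$, which is at most $\Lambda_T/2$ if the constant in the hypothesis is large enough. In particular, $\hat{\mathbf x}=\mathbf x_\mu^\star(\Lambda')$. Lemmas 5.1 and E.2 yield
$$\|\mathbf x_\mu^{(T)}-\mathbf x_\mu^\star(\Lambda_T)\|_2\le C\beta\sqrt m+\frac{Ce_T}{\Lambda_T}\|\mathbf x_\mu^\star(\Lambda_T)\|_2.$$

The rest of $\mathbf W^{(T)}$ consists of its components along basis vectors of the opposite class and its component in $\mathcal N$. These have total Frobenius norm at most $\kappa\sqrt{2Km}+\sqrt mN_T\le C\sqrt m\,e_T$. Since $\|\mathbf W^\star(\Lambda_T)\|_F\ge\sqrt m\,\Lambda_T$, the theorem follows. ∎

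### 5.2 Proofs of Theorems 3.3 and 3.4

The remaining input concerns only the initialization.

**Lemma 5.5.** Let $m\to\infty$, and let $L$ be deterministic.

1. If $L\gg\alpha_1$, then $\sup_{\Lambda\ge L}|\operatorname{sr}(\mathbf W^\star(\Lambda))-R(\Lambda/\alpha)|=o_{\mathbb P}(1)$.
2. If $L\ll\alpha_1$, then w.h.p. $\operatorname{sr}(\mathbf W^\star(\Lambda))=2K$ for all $0<\Lambda\le L$.
3. For fixed $v>0$, $\operatorname{sr}(\mathbf W^\star(v\alpha_1))$ converges in distribution to $\sum_kQ_k/\max_kQ_k$. This variable equals $2K$ with probability $e^{-2Kv}$.

*Proof of Theorems 3.3 and 3.4.* The matrix $\mathbf W^\star$ has rank at most $2K$, so $\|\mathbf W^\star\|_2\ge\|\mathbf W^\star\|_F/\sqrt{2K}$. A perturbation of Frobenius norm $\delta\|\mathbf W^\star\|_F$, with $\delta\le c$, therefore changes its stable rank by at most $C\delta$. Also $\mathbf W^\star\mathbf P_{\mathcal N}=0$.

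In Theorem 3.3, $e_T/\Lambda_T\le\epsilon+\epsilon\alpha/L\to0$ uniformly over $\Lambda_T\ge L$. Under Condition 3.2 we use instead $e_T/\Lambda_T\le\max\{\beta/L,2\epsilon\}\to0$. Theorem 4.1 and part 1 of Lemma 5.5 prove Theorem 3.3.

Part 1 of Theorem 3.4 follows in the same way from part 2 of the lemma. For part 2, Theorem 4.1, Lemma E.2 and $\beta\ll\alpha_1$ give
$$\|\mathbf W^{(T)}-\mathbf W^\star(v\alpha_1)\|_F=o_{\mathbb P}(1)\,\|\mathbf W^\star(v\alpha_1)\|_F.$$
Now apply part 3 of the lemma. ∎

## 6 Conclusions and future work

In this model, agreement between the stable rank and the intrinsic dimension depends on when training stops. It holds on two plateaus and, for $K\ge2$, fails in the limit. Stopping on the second plateau raises the provable noise tolerance from about $n^{1/q}$ to $o(\sqrt n)$, and our examples show that this is the limit in general.

We have not proved the lower bound for Gaussian backgrounds with very small initialization. There, correlations between different patches outweigh the initial overlaps, and the argument in Appendix D does not apply. We also make no claim about constant steps and polynomial $T$ when $\lambda\gg n^{1/q}$. It would be interesting to know whether weight decay can make the second plateau permanent.

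## Appendix A. Additional related works

**Implicit bias and rank.** For ReLU networks on orthogonal data, Kou et al. (2023b) showed that the stable rank of each class of neurons tends to about two. The mechanism, in which each input is learned by a random half of the neurons, is the one behind our endpoint $4K/(K+1)$. The opposite mechanism, in which the best-initialized filter wins, is analyzed by Allen-Zhu and Li (2023) and Zhang et al. (2025). Theorem 4.1 shows that one trajectory passes from the second picture to the first, and describes everything in between.

Changes of implicit bias late in training were studied by Moroshko et al. (2020) for diagonal linear networks and by Lyu et al. (2024) as a cause of grokking. Normalized steps are a known way to reach such regimes quickly (Nacson et al., 2019; Ji and Telgarsky, 2021).

**Signal learning and noise memorization.** For ReLU CNNs with one signal direction, Kou et al. (2023a) found a sharp threshold for the test error. Xiang and Chakraborty (2026) proved that ReLU filters align with a single signal axis under gradient flow. They allow deterministic noise, and for random noise their condition also involves the scale $\sqrt n$, up to logarithms. Neither work concerns the recovery of $2K$ directions with equal singular values.

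**Borrowed tools.** The coefficient expansion in Appendix D is the signal-noise decomposition of Cao et al. (2022). The induction in Lemma 5.4 follows their argument and that of Zhang et al. The norm-growth identity that starts the proof of Lemma 5.2 is standard for homogeneous networks (Lyu and Li, 2020), and approximate homogeneity of a Huberized ReLU was used by Chatterji et al. (2021). Here we apply it to the background component alone.

## Appendix B. Proof of Proposition 2.4

Each image belongs to $\mathcal J_\mu$ with probability at least $\pi_0/(2K)$, so $|\mathcal J_\mu|\ge cn$ w.h.p.

Condition on the labels and object patches. A $d\times k$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt k+s$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2010, Corollary 5.35). Taking $k\le nP$ and $s=\sqrt n$ gives $\|\Xi_{[n]}\|_2\le C\lambda$. The choice $J=\mathcal J_\mu$ then bounds the noise level.

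The norm bounds in (2.1) fail for a given patch with probability at most $2e^{-cd}$, by chi-square concentration. Given a patch $\xi$ satisfying them, the products $\langle\xi,\xi'\rangle$ are independent centered Gaussians with standard deviation at most $\sqrt2\lambda^2/\sqrt d$. Their absolute values sum to at most $Cn\lambda^2/\sqrt d$, except with probability $e^{-cn}$. A union bound over at most $nP$ patches finishes the proof. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $\delta_t=\tau_{\mu,t+1}-\tau_{\mu,t}\le P\eta/m\le\kappa$. By (5.1) and orthogonality,
$$x_{\mu,r}^{(t+1)}=x_{\mu,r}^{(t)}+\delta_t\sigma'(x_{\mu,r}^{(t)}).$$
On $\mathcal A$, all initial overlaps have absolute value in $[\sigma_0m^{-2},\kappa]$. A negative one never changes, and for it $\omega_{\mu,r}=\infty$. For a positive one, Lemma E.1 gives the first bound.

The overlap $\bar x_t=\langle\mathbf w_{-j,r}^{(t)},\mu\rangle$ satisfies $\bar x_{t+1}=\bar x_t-\delta_t\sigma'(\bar x_t)$. Since $\sigma'(x)\le x_+/\kappa$, its absolute value cannot increase. The claims about $S_{\mu,t}$ hold because $0\le\sigma'\le1$. ∎

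### C.2 Proof of Lemma 5.2

By Lemma 5.1, filters of the opposite class subtract at most $P\kappa$ from a margin through the object patches. So the margin of an image containing $\mu$ is at least $S_{\mu,t}+M_{i,t}-P\kappa$. The margin of an image in $\mathcal J_\mu$ is at most $S_{\mu,t}+M_{i,t}$. Using $\frac12e^{-z_+}\le|\ell'(z)|\le e^{-z}$, we obtain
$$a_{i,t}\le\frac{C\eta_t}{nm}e^{-S_{\mu,t}-M_{i,t}}\quad\text{if }k_{i,\mu}\ge1,\qquad a_{i,t}\ge\frac{\eta_t}{2nm}e^{-S_{\mu,t}-(M_{i,t})_+}\quad\text{if }i\in\mathcal J_\mu.\tag{C.1}$$

Fix $\mu\in\mathcal U_j$ and take $J\subseteq\mathcal J_\mu$ as in Definition 2.2. By Cauchy–Schwarz,
$$\frac1{|J|}\sum_{i\in J}M_{i,t}\le\frac1{m|J|}\sum_r\|\Xi_J^\top\mathbf w_{j,r}^{(t)}\|_1\le\frac{\sqrt{P|J|}\,\|\Xi_J\|_2}{m|J|}\sum_r\|\mathbf P_{\mathcal N}\mathbf w_{j,r}^{(t)}\|_2\le\sqrt P\,\nu N_t=:B_t.$$
Some $i\in J$ therefore has $M_{i,t}\le B_t$. By (C.1),
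$$a_t\ge\frac{\eta_t}{2nm}e^{-S_{\mu,t}-B_t}\qquad\text{for every }\mu.\tag{C.2}$$

Every image contains some $\mu$. So (C.1) and (C.2) give $a_{i,t}\le Ca_te^{-(M_{i,t}-B_t)}$ for all $i$. Put $D_i=(M_{i,t}-B_t)_+$. Images with $D_i\le2\log n$ contribute at most $2a_t\log n$ to $\sum_ia_{i,t}D_i$. Each other image contributes at most
$$Ca_tD_ie^{-D_i}\le Ca_te^{-D_i/2}\le Ca_t/n.$$
Consequently,
$$\sum_ia_{i,t}(M_{i,t})_+\le Ca_t(\nu N_t+\beta).\tag{C.3}$$

Now project (5.1) onto $\mathcal N$ and expand the squared norm. The cross term is $2\sum_ia_{i,t}M_{i,t}$ with $\sigma(z)$ replaced by $z\sigma'(z)$. By (2.2) and Condition 3.1,
$$N_{t+1}^2-N_t^2\le2\sum_ia_{i,t}(M_{i,t}+P\kappa)+2P^2a_t^2\max_\xi\|\xi\|_2^2\le2\sum_ia_{i,t}M_{i,t}+Ca_t.$$
Let $N^*=\max_{s\le t}N_s$. Summing and using (C.3), we find for every $t'\le t$ that
$$N_{t'}^2+2\sum_{s<t'}\sum_ia_{i,s}(M_{i,s})_-\le N_0^2+C\tau_t(\nu N^*+\beta).$$
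Maximizing over $t'$ gives $N^*\le C(N_0+\nu\tau_t+\sqrt{\beta\tau_t})\le CE_t$. The right side above is then at most $CE_t^2$. ∎

### C.3 Proof of Lemma 5.3

Fix $t\ge1$ and $\mu$; the case $t=0$ is immediate. Write $E=E_t\ge1$. We use three facts:

- (a) $a_s\ge\frac{\eta_s}{2nm}e^{-S_{\mu,s}-CE}$ for $s<t$;
- (b) the pairs $(i,s)$ with $s<t$ and $M_{i,s}\le-E$ have total weight $\sum a_{i,s}\le CE$;
- (c) $\log(2nm\tau_t)\le CE$.

Fact (a) follows from (C.2) and Lemma 5.2. Fact (b) follows from Lemma 5.2 and Markov's inequality. Fact (c) follows from $\log\tau_t\le\sqrt{\tau_t}$.

*Lower bound.* If $\Lambda_t=0$, use $S_{\mu,t}\ge0$. Otherwise, sum (a) over $s<t$. Since $S_{\mu,s}$ is nondecreasing,
$$2nm\tau_t\ge e^{\Lambda_t-S_{\mu,t}-CE}.$$
By (c), $S_{\mu,t}\ge\Lambda_t-CE$.

*Upper bound.* Let $t_0\le t$ be the first time with $S_{\mu,t_0}\ge\Lambda_t+E$. If there is none, we are done. By Lemma 5.1,
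$$S_{\mu,t}\le\Lambda_t+E+\kappa+P\sum_{t_0\le s<t}\ \sum_{i:\,k_{i,\mu}\ge1}a_{i,s}.$$
Pairs with $M_{i,s}\le-E$ contribute at most $CE$, by (b). For every other pair, (C.1) gives $a_{i,s}\le C\eta_se^{-\Lambda_t}/(nm)$. These pairs contribute at most $C$ in total. ∎

### C.4 Proof of Lemma 5.4

If $\lambda=0$, then $M_{i,t}=0$ and $N_t=N_0\le2$, and only the last paragraph is needed. Assume $\lambda>0$. By Proposition 2.4, the Gram matrix of the background patches has absolute row sums at most $3\lambda^2$. In particular, $\|\Xi_{[n]}\|_2^2\le3\lambda^2$. Put $z_0=4\sigma_0\lambda\sqrt{\log(nm)}=o(1)$. W.h.p., $|\langle\mathbf w_{j,r}^{(0)},\xi\rangle|\le z_0$ for all $j,r,\xi$.

Consider times with $\Lambda_t\le\alpha$. By (5.2), $\tau_t\le C\alpha$. We show by induction that $|\langle\mathbf w_{j,r}^{(t)},\xi\rangle|\le2z_0$ for all $j,r,\xi$.

Suppose this holds at all times $s<t$. Then $|M_{i,s}|\le P\kappa$. If image $i$ contains $\mu$, (C.1) gives $a_{i,s}\le Ca_{k,s}$ for every $k\in\mathcal J_\mu$. Since $|\mathcal J_\mu|\ge cn$, we get $a_{i,s}\le Ca_s/n$. Hence $\mathbf P_{\mathcal N}(\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)})$ is a combination of background patches with coefficients bounded in absolute value by
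$$\frac{C\alpha z_0^{q-1}}n\le\frac{Cz_0}{\lambda^2}\cdot\frac{\lambda^q\log^{(q-2)/2}(nm)}n\le\frac{Cz_0}{\lambda^2\log(nm)}.$$
By the row-sum bound, each overlap has changed by at most $Cz_0/\log(nm)\le z_0$. This closes the induction. The operator norm bound also gives $N_t\le N_0+C\sigma_0\sqrt n\le C$.

Finally, facts (a)–(c) of Section C.3 hold with $E=\beta$. Fact (a) follows from (C.1) and $|M_{i,s}|\le P\kappa$. There are no pairs in (b). Fact (c) follows from $\tau_t\le C\alpha$. The same argument gives $|S_{\mu,t}-\Lambda_t|\le C\beta$. ∎

### C.5 Proof of Lemma 5.5

Let $F(h)=\mathbb P(\omega\le h)$ and $\gamma(h)=(q-2)h^{q/(q-2)}$. We use Lemma E.3 throughout.

**Part 1.** Decreasing $L$ only strengthens the claim, so assume $L\ll\alpha$. Choose $h_0<h_1<h_2\to0$ with
$$\alpha_1/\alpha\ll\phi_1(h_0)\ll\phi_1(h_1)\ll\phi_1(h_2)=L/\alpha.$$
Then $mF(h_0)\to\infty$. Otherwise, along a subsequence, we would have $\phi_1(h_0)\sim\gamma(h_0)F(h_0)=O(\alpha_1/\alpha)$. Also $\phi_2(h_1)\ll\phi_2(h_2)$, since $\phi_2\sim2\gamma\phi_1$ and $\gamma$ is increasing.

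*Lengths.* Fix $\mu$. Let $\hat F,\hat\phi_1,\hat\phi_2$ be the empirical versions of $F,\phi_1,\phi_2$ for the sample $(\omega_{\mu,r})_r$. Both triples satisfy
$$\phi_1(h)=\int_0^hF,\qquad\phi_2(h)=2\int_0^h\phi_1.$$
The process $\hat F(h)/F(h)$ is a martingale as $h$ decreases. Doob's inequality gives
$$\mathbb E\sup_{h\ge h_0}\big(\hat F(h)/F(h)-1\big)^2\le\frac4{mF(h_0)}\to0.$$
Integrating, we get uniformly in $h\ge h_1$
$$|\hat\phi_1(h)-\phi_1(h)|\le\hat\phi_1(h_0)+\phi_1(h_0)+o_{\mathbb P}(1)\phi_1(h)=o_{\mathbb P}(1)\phi_1(h),\tag{C.4}$$
where $\hat\phi_1(h_0)$ is bounded by Markov's inequality. Integrating again, we get uniformly in $h\ge h_2$
$$|\hat\phi_2(h)-\phi_2(h)|\le\hat\phi_2(h_1)+\phi_2(h_1)+o_{\mathbb P}(1)\phi_2(h)=o_{\mathbb P}(1)\phi_2(h).\tag{C.5}$$

*Inner products.* For $\mu\ne\mu'$ let
$$Z(h)=\frac1m\sum_r(h-\omega_{\mu,r})_+(h-\omega_{\mu',r})_+.$$
This function is nondecreasing, starts at zero, and has mean $\phi_1(h)^2$. Fix a small $h_*>0$. Since $\phi_2$ is increasing and $2\phi_1F/\phi_2\sim F'$ near zero,
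$$\mathbb E\sup_{h\le h_*}\frac{Z(h)}{\phi_2(h)}\le\mathbb E\int_0^{h_*}\frac{Z'}{\phi_2}=\int_0^{h_*}\frac{2\phi_1F}{\phi_2}\le2F(h_*).$$
On the same interval, $\phi_1^2/\phi_2\le F(h_*)$.

For $h\ge h_*$, note that $Z(h)$ is the integral over $[0,h]^2$ of the joint empirical distribution function. The bivariate Glivenko–Cantelli theorem gives $|Z(h)-\phi_1(h)^2|\le o_{\mathbb P}(1)h^2$ uniformly. Moreover, $\phi_2(h)/h^2=\mathbb E(1-\omega/h)_+^2$ is nondecreasing and positive. Letting $n\to\infty$ and then $h_*\to0$, we conclude that
$$\sup_{h>0}\frac{|Z(h)-\phi_1(h)^2|}{\phi_2(h)}=o_{\mathbb P}(1).\tag{C.6}$$

*Stable rank.* Let $\widetilde{\mathbf W}(h)$ be defined like $\mathbf W^\star$, but with the same level $h$ for every $\mu$. In the basis $\mathcal U$, the matrix $\widetilde{\mathbf W}^\top\widetilde{\mathbf W}/(m\alpha^2\phi_2(h))$ has two diagonal blocks of size $K$. By (C.5) and (C.6), each block has diagonal entries $1+o_{\mathbb P}(1)$ and off-diagonal entries $\phi_1^2/\phi_2+o_{\mathbb P}(1)$. Hence
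$$\operatorname{sr}(\widetilde{\mathbf W}(h))=R(\phi_1(h))+o_{\mathbb P}(1)$$
uniformly in $h\ge h_2$. The coefficient vector of $\mu$ in $\widetilde{\mathbf W}(h)$ is $\mathbf x^\star_\mu(\alpha\hat\phi_1(h))$. By (C.4) and Lemma E.2, $\widetilde{\mathbf W}(h)$ is uniformly within relative Frobenius distance $o_{\mathbb P}(1)$ of $\mathbf W^\star(\alpha\phi_1(h))$. This proves part 1.

**Parts 2 and 3.** Fix $\mu$ and order its sample as $\omega_{(1)}\le\omega_{(2)}\le\cdots$. For fixed $k$, the numbers $F(\omega_{(l)})$, $l\le k$, are w.h.p. the $k$ smallest of $m$ independent uniform variables. So $(mF(\omega_{(l)}))_{l\le k}$ converges in distribution to $(\Gamma_l)_{l\le k}$.

Where $mF$ is bounded above and below, Lemma E.3 gives $(\log F)'\sim\alpha/(m\alpha_1)$. By the mean value theorem,
$$\Big(\frac{\alpha(\omega_{(l)}-\omega_{(1)})}{m\alpha_1}\Big)_{l\le k}\ \xrightarrow{\ d\ }\ \big(\log(\Gamma_l/\Gamma_1)\big)_{l\le k}.\tag{C.7}$$

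The vector $\mathbf x^\star_\mu(v\alpha_1)/(m\alpha_1)$ is obtained by water-filling total mass $v$ over the gaps on the left of (C.7). Only gaps smaller than $v$ can be filled. Since $\Gamma_l\to\infty$, the size of its support is bounded in probability. Water-filling depends continuously on finitely many gaps, so
$$\|\mathbf x^\star_\mu(v\alpha_1)\|_2^2/(m\alpha_1)^2\ \xrightarrow{\ d\ }\ Q(v).$$

The vectors for different $\mu$ are independent, and their supports are uniformly distributed given their sizes. The supports are therefore disjoint w.h.p. In that case the nonzero singular values of $\mathbf W^\star$ are the lengths $\|\mathbf x_\mu^\star\|_2$. This proves the convergence in part 3.

If $L\ll\alpha_1$, then (C.7) gives $\alpha(\omega_{(2)}-\omega_{(1)})>mL$ w.h.p. For all $\Lambda\le L$, each $\mathbf x^\star_\mu(\Lambda)$ then has the single nonzero entry $m\Lambda$. These entries are w.h.p. in distinct positions, which proves part 2.

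Finally, $Q(v)=v^2$ exactly when $\log(\Gamma_2/\Gamma_1)\ge v$. This has probability $e^{-v}$, because $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$. If exactly $k\ge2$ terms are positive, then
$$Q(v)=\frac{v^2}k+\sum_{l\le k}\Big(\log\Gamma_l-\frac1k\sum_{l'\le k}\log\Gamma_{l'}\Big)^2.$$
This is a nonconstant polynomial in variables with a joint density. So $Q(v)$ has no atom other than $v^2$, and $2K$ independent copies coincide with probability $e^{-2Kv}$. ∎

## Appendix D. Proofs of Corollary 4.2 and Theorem 4.3

### D.1 Proof of Corollary 4.2

Let $u=\sqrt{\epsilon+\alpha_1/\alpha}\to0$, so that $u\alpha\gg\alpha_1+\epsilon\alpha$. Both step rules have $\eta_t\ge\eta$, so $T^*$ is finite. By (5.2),
$$\tau_{T^*}\le\tau_{T^*-1}+\kappa\le C\alpha,$$
and hence $E_{T^*}\le C\epsilon\alpha$. Lemmas 5.1 and 5.3, applied at $T^*-1$ and $T^*$, give
$$u\alpha\le\Lambda_{T^*}\le\Lambda_{T^*-1}+C\epsilon\alpha\le2u\alpha.$$
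Theorem 3.3 and $R(0+)=2K$ prove recovery.

For normalized steps, $\tau_T=\eta T/m$. This gives $T^*\le Cm\alpha/\eta$. By (5.2), it also gives $\Lambda_T/\alpha\to\infty$ when $T\gg m\alpha/\eta$, and Theorem 3.3 applies again.

In case 2, take $J$ to consist of the blank image, so that $\nu=0$. In case 1, use Proposition 2.4. For the test error, consider a fresh image containing $\mu$. Its margin is at least
$$S_{\mu,T^*}-P\kappa-\frac1m\sum_r\sum_\xi|\langle\mathbf w_{-y,r}^{(T^*)},\xi\rangle|.$$
The first two terms total at least $u\alpha/2$. Given the trained filters, the last term has mean at most $P\sigma_{\rm noise}N_{T^*}\le C\epsilon\alpha$. By Markov's inequality, the test error is at most $C\epsilon/u\to0$. ∎

### D.2 Proof of Theorem 4.3

Put $\zeta=\sigma_0\lambda\to0$, and fix one background patch $\xi_i$ in each image. W.h.p. the event $\mathcal A$ and the following three statements hold.

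- All initial overlaps satisfy $|\langle\mathbf w^{(0)}_{j,r},\xi\rangle|\le\kappa$.
- Each set $\mathcal G_i=\{r:\langle\mathbf w^{(0)}_{y_i,r},\xi_i\rangle\ge\zeta/2\}$ has at least $m/8$ elements.
- The component of $\mathbf W^{(0)}$ orthogonal to $\mathcal U$ and to all background patches has Frobenius norm at least $\sigma_0\sqrt{md}/2$.

The first is a Gaussian tail bound. The second follows from Hoeffding's inequality and $m\gg\log n$, since each $r$ qualifies with probability above $1/5$. The third holds because that subspace has dimension at least $d/2$.

The component in the third statement never changes. Therefore
$$N_t\ge\sigma_0\sqrt d/2,\qquad\|(\mathbf W^{(t)}-\mathbf W^{(0)})\mathbf P_{\mathcal N}\|_F\le5\sqrt m\,N_t.\tag{D.1}$$

Define $\theta_{i,t}=\lambda^2\sum_{s<t}a_{i,s}$ and $\bar\theta_t=\max_i\theta_{i,t}$. By Condition 3.1, each $\theta_{i,t}$ increases by at most $2$ per step. For a background patch $\xi$ of image $i$, put
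$$\rho^{(t)}_{j,r,\xi}=\|\xi\|_2^2\sum_{s<t}a_{i,s}\sigma'(\langle\mathbf w^{(s)}_{j,r},\xi\rangle)\in[0,2\theta_{i,t}].$$
By (5.1) and (2.1),
$$\mathbf P_{\mathcal N}(\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)})=\sum_i\sum_{\xi\in\mathbf X_i}jy_i\,\rho^{(t)}_{j,r,\xi}\frac{\xi}{\|\xi\|_2^2},\tag{D.2}$$
$$\big|\langle\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)},\xi\rangle-jy_i\,\rho^{(t)}_{j,r,\xi}\big|\le\chi\bar\theta_t.\tag{D.3}$$
Let $b=1280P$ and $A=C_1\zeta^{-(q-2)}$, where the constant $C_1$ is chosen in Step 1. Then $A\to\infty$, $\chi\to0$, and $\chi A=o(\zeta)$.

**Step 1: balanced clocks force memorization.** Suppose that $\chi=0$, or that
$$\theta_{i,s}\le b(\theta_{k,s}+A)\qquad\text{for all }i,k\in[n]\text{ and }s\le t.\tag{D.4}$$
We claim that for all $i$, all $r\in\mathcal G_i$ and all $s\le t$, the coefficient $\rho_s=\rho^{(s)}_{y_i,r,\xi_i}$ satisfies
$$\rho_s\ge\frac{\theta_{i,s}-A}2,\qquad\langle\mathbf w^{(s)}_{y_i,r},\xi_i\rangle\ge p_s:=\frac\zeta4+\frac{\rho_s}2.\tag{D.5}$$

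At any given time, the first inequality implies the second. Indeed, it gives
$$\chi\bar\theta_s\le\chi b(2\rho_s+2A)\le\rho_s/2+\zeta/4,$$
and we apply (D.3).

The first inequality holds at $s=0$. Suppose that (D.5) holds up to time $s<t$. Then for all $s'\le s$,
$$p_{s'+1}\ge p_{s'}+\tfrac14(\theta_{i,s'+1}-\theta_{i,s'})\,\sigma'(p_{s'}).$$
The map $x\mapsto x+\delta\sigma'(x)$ is increasing. We may therefore compare with the sequence in Lemma E.1 started at $\zeta/4$, which gives
$$p_{s+1}\ge\theta_{i,s+1}/4-C\zeta^{-(q-2)}.$$
For a large enough constant $C_1$, this implies the first inequality of (D.5) at time $s+1$.

**Step 2: the clocks stay balanced.** This step is not needed if $\chi=0$, so assume $\lambda\ge16P\sqrt n$. We prove (D.4) by induction on $t$. Suppose that it holds up to time $t$, and omit this time index.

By (D.4), $\chi\bar\theta=o(1)(\theta_i+A)$ uniformly in $i$. So (2.2), (D.3) and (D.5) give, for every $i$,
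$$M_i\ge\frac18\Big(\frac{\theta_i-A}4-\kappa\Big)-P(\kappa+\chi\bar\theta)\ge\frac{\theta_i}{64}-A,$$
$$M_i\le P(\kappa+2\theta_i+\chi\bar\theta)\le3P(\theta_i+A).$$
By Lemma 5.1, $S_\mu\le\kappa+P\tau\le\kappa+Pn\bar\theta/\lambda^2$. Hence the object patches contribute between $-P\kappa$ and $P\kappa+\bar\theta/256$ to any margin.

Fix $i,k$. If $\theta_i\le\frac b2(\theta_k+A)$, then (D.4) holds for this pair at the next step, because $\theta_i$ increases by at most $2$. Otherwise $\theta_k+A<2\theta_i/b$ and $\bar\theta<2\theta_i$. The margin of image $i$ then exceeds that of image $k$ by at least
$$\frac{\theta_i}{64}-5P(\theta_k+A)-\frac{\bar\theta}{256}\ge\theta_i\Big(\frac1{64}-\frac{10P}b-\frac1{128}\Big)=0.$$
Since $|\ell'|$ is decreasing, $a_{i,t}\le a_{k,t}$, and (D.4) again holds for this pair at the next step. Thus (D.5) holds at all times.

**Step 3: comparison of the two components.** By Gershgorin's theorem, the Gram matrix of the background patches has smallest eigenvalue at least $\lambda^2/4$. Using (D.2), (D.5), $\sum_i\theta_{i,t}=\lambda^2\tau_t$ and Jensen's inequality,
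$$\|(\mathbf W^{(t)}-\mathbf W^{(0)})\mathbf P_{\mathcal N}\|_F^2\ge\frac{cm}{\lambda^2}\sum_i(\theta_{i,t}-A)_+^2\ge\frac{cm\lambda^2}n\Big(\tau_t-\frac{nA}{\lambda^2}\Big)_+^2.$$
If $\tau_t\ge2nA/\lambda^2$, this and (D.1) give $\tau_t\le C\sqrt n\,N_t/\lambda$. Therefore
$$\|\mathbf W^{(t)}\mathbf P_{\mathcal U}\|_F\le C\sqrt m(\sigma_0+\tau_t)\le C\Big(\frac1{\sqrt d}+\frac{\sqrt n}\lambda\Big)\sqrt m\,N_t.$$

Otherwise $\tau_t<2nA/\lambda^2=O((\sigma_0\sqrt n)^{-(q-2)})$. Since $\log m\ll n$, every positive initial overlap $x=x_{\mu,r}^{(0)}\le2\sigma_0\sqrt{\log m}$ satisfies $P\tau_t(2x/\kappa)^{q-1}\le x$. By induction, it is at most $2x$ up to time $t$. No other overlap with $\mathcal U$ grows in absolute value. By (D.1),
$$\|\mathbf W^{(t)}\mathbf P_{\mathcal U}\|_F\le C\sigma_0\sqrt m\le C\sqrt m\,N_t/\sqrt d.$$
Since $\sqrt m\,N_t=\|\mathbf W^{(t)}\mathbf P_{\mathcal N}\|_F$, the theorem follows in both cases. ∎

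## Appendix E. Technical lemmas

**Lemma E.1.** Let $x_{t+1}=x_t+\delta_t\sigma'(x_t)$, with $0<x_0\le\kappa$ and $0\le\delta_t\le\max\{1,\kappa\}$. Then for all $t$,
$$\Big|x_t-\Big(\sum_{s<t}\delta_s-\frac{\kappa^{q-1}}{(q-2)x_0^{q-2}}\Big)_+\Big|\le C\Big(1+\log\frac\kappa{x_0}\Big).$$

*Proof.* Let $\Psi(x)=\int_\kappa^xdz/\sigma'(z)$ for $x>0$. Then
$$|x-\Psi(x)_+|\le\kappa,\qquad\Psi(x_0)=\frac\kappa{q-2}-\frac{\kappa^{q-1}}{(q-2)x_0^{q-2}}.$$
Put $r_t=\sigma'(x_t)/\sigma'(x_{t+1})\le1$. Since $\sigma'$ is nondecreasing,
$$\delta_tr_t\le\Psi(x_{t+1})-\Psi(x_t)\le\delta_t.$$
The errors are controlled by a telescoping sum:
$$\sum_t(1-r_t)\le\sum_t\log\frac1{r_t}\le\log\frac1{\sigma'(x_0)}=(q-1)\log\frac\kappa{x_0}.$$
Hence $|\Psi(x_t)-\Psi(x_0)-\sum_{s<t}\delta_s|\le C\log(\kappa/x_0)$. Taking positive parts proves the lemma. ∎

**Lemma E.2.** We have $\|\mathbf x_\mu^\star(\Lambda)\|_2\ge\sqrt m\,\Lambda$. If $|\Lambda'-\Lambda|\le\Lambda/2$, then
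$$\|\mathbf x_\mu^\star(\Lambda')-\mathbf x_\mu^\star(\Lambda)\|_2\le\frac{2|\Lambda'-\Lambda|}\Lambda\,\|\mathbf x_\mu^\star(\Lambda)\|_2.$$

*Proof.* Let $k(\Lambda)\le m$ be the size of the support. By Cauchy–Schwarz, $m\Lambda\le\sqrt{k(\Lambda)}\,\|\mathbf x^\star_\mu(\Lambda)\|_2$, which gives the first claim.

The path $\mathbf x_\mu^\star$ is continuous and piecewise linear, with speed $m/\sqrt{k(\Lambda)}$. Since $k$ is nondecreasing, for $0<s<s'$ we have
$$\|\mathbf x^\star_\mu(s')-\mathbf x^\star_\mu(s)\|_2\le\frac{m(s'-s)}{\sqrt{k(s)}}\le\frac{s'-s}s\,\|\mathbf x^\star_\mu(s)\|_2.$$
Apply this with $s=\min\{\Lambda,\Lambda'\}\ge\Lambda/2$, and use that the length is nondecreasing. ∎

**Lemma E.3.** Let $F(h)=\mathbb P(\omega\le h)$ and $\gamma(h)=(q-2)h^{q/(q-2)}$.

1. As $h\to0$, $F'/F\sim1/\gamma$, $\phi_1\sim\gamma F$ and $\phi_2\sim2\gamma\phi_1$.
2. Let $m\to\infty$ and $h=h_m$. If $mF(h)$ is bounded above, then $\gamma(h)\le(1+o(1))m\alpha_1/\alpha$. If it is also bounded away from zero, then $\gamma(h)\sim m\alpha_1/\alpha$.
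3. The ratio $\phi_1^2/\phi_2$ is at most $F$, and it increases strictly from $0$ to $1/2$.

*Proof.* Let $z=h^{-1/(q-2)}$. Then $F(h)=\mathbb P(g\ge z)$, $dz/dh=-z^{q-1}/(q-2)$, and $\gamma=(q-2)z^{-q}$. The ratio of the Gaussian density to its tail is asymptotic to $z$, so $F'/F\sim1/\gamma$.

Since $\gamma'\to0$, we have $(\gamma F)'\sim F=\phi_1'$. L'Hôpital's rule gives $\phi_1\sim\gamma F$. Similarly $(2\gamma\phi_1)'\sim2\phi_1=\phi_2'$, which gives $\phi_2\sim2\gamma\phi_1$.

For part 2, $\log\mathbb P(g\ge z)\sim-z^2/2$. The two hypotheses therefore give $z\ge(1-o(1))\sqrt{2\log m}$ and $z\sim\sqrt{2\log m}$, respectively. Now use $m\alpha_1/\alpha=(q-2)(2\log m)^{-q/2}$.

For part 3, Cauchy–Schwarz gives $\phi_1^2<F\phi_2$. The inequality is strict because $(h-\omega)_+$ is not constant where it is positive. Hence
$$\Big(\frac{\phi_1^2}{\phi_2}\Big)'=\frac{2\phi_1(F\phi_2-\phi_1^2)}{\phi_2^2}>0,$$
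and the ratio tends to $0$ as $h\to0$. As $h\to\infty$, both $\phi_1/h$ and $\phi_2/h^2$ tend to $\mathbb P(g>0)=1/2$. ∎

## References

Allen-Zhu, Z. and Li, Y. (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*.

Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*. arXiv:2202.06526.

Chatterji, N. S., Long, P. M. and Bartlett, P. L. (2021). When does gradient descent with logistic loss find interpolating two-layer networks? *JMLR*. arXiv:2012.02409.

Frei, S., Vardi, G., Bartlett, P. L., Srebro, N. and Hu, W. (2023). Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*.

Ji, Z. and Telgarsky, M. (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.

Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023a). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.

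Kou, Y., Chen, Z. and Gu, Q. (2023b). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*. arXiv:2310.18935.

Lyu, K., Jin, J., Li, Z., Du, S. S., Lee, J. D. and Hu, W. (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.

Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.

Moroshko, E., Gunasekar, S., Woodworth, B., Lee, J. D., Srebro, N. and Soudry, D. (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. *NeurIPS*.

Nacson, M. S., Lee, J. D., Gunasekar, S., Savarese, P., Srebro, N. and Soudry, D. (2019). Convergence of gradient descent on separable data. *AISTATS*.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Xiang, W. and Chakraborty, S. (2026). Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304.

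Zhang, C., Gao, P., Zou, D. and Cao, Y. (2025). Gradient descent robustly learns the intrinsic dimension of data in training convolutional neural networks. arXiv:2504.08628.
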